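# Near-Optimal Oracle Complexity of Gradient-Dominated–Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imitation learning, constrained policy optimization and robust learning, the objective of a min-max problem is often nonconvex in the minimization variable but gradient dominated for every value of the maximization variable. We study smooth problems that are gradient dominated with exponent one in the first variable and concave on a bounded set in the second. We prove that the dimension-free cost of finding a global $\epsilon$-solution is $\tilde\Theta(\epsilon^{-3/2})$ exact gradients, or $\tilde\Theta(\epsilon^{-4})$ unbiased sample gradients of bounded variance. For small $\epsilon$, the bounds match in every problem constant up to logarithmic factors. The lower bounds apply to all randomized algorithms in sufficiently high dimension, even when an optimal dual solution is known. The stochastic lower bound holds for objectives that are linear in the maximization variable. This class is therefore polynomially harder than both convex-concave games and gradient-dominated minimization.

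## 1 Introduction

We study the saddle point (SP) problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y),\tag{1}$$
where $\mathcal X$ and $\mathcal Y$ are closed convex sets, $\mathcal Y$ is bounded, and $\mathcal L$ is smooth and concave in $y$. Each function $\mathcal L(\cdot,y)$ may be nonconvex, but its suboptimality is controlled by its gradient (Definition 1). We seek a global solution using exact or sampled gradients.

Boroun, Alizadeh and Jalilzadeh [1] studied (1) when every $\mathcal L(\cdot,y)$ satisfies the Polyak-Łojasiewicz (PL) inequality, and gave rates for finding stationary points. Their work raises a basic question: how well can a gradient inequality, imposed separately for each $y$, replace convexity in a game? We answer it for the inequality with exponent one. This version contains all smooth convex-concave games on bounded sets, as well as the following problems.

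**Example 1 (Imitation learning and constrained control).** Let $x$ be a tabular policy in a finite discounted Markov decision process (MDP) whose initial distribution has full support. Let $C(x,y)$ be its expected cost under the cost vector $y$. Adversarial imitation of an expert $x_E$ [2] leads to $\mathcal L(x,y)=C(x,y)-C(x_E,y)$. Each $C(\cdot,y)$ is gradient dominated with exponent one, with a constant independent of $y$ [3]. The same holds for the Lagrangian of a constrained MDP.

**Example 2 (Distributionally robust optimization).** Let $\mathcal L(x,y)=\sum_i y_i\ell_i(x)$ with $y\ge0$. Suppose one change of variables with a Lipschitz inverse maps $\mathcal X$ onto a bounded convex set and makes every $\ell_i$ convex. Then all mixtures of the losses are gradient dominated with exponent one and a common constant [4].

Convex-concave games and gradient-dominated minimization can each be solved with $\mathcal O(\epsilon^{-1})$ exact gradients. With noise they cost $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-3})$ samples, respectively. One might expect (1) to cost the larger of the two. We show that it costs polynomially more in both settings.

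### 1.1 Related Works

**Gradient domination.** For minimization, sharp lower bounds are due to Yue et al. [5] under the PL inequality, and to Masiha et al. [6] for smaller exponents on a sublevel set. Yang et al. [7] treat games with a two-sided PL condition.

Closest to our setting, Montenegro et al. [8] assume that a Lagrangian is gradient dominated for every multiplier. For exponent one they report $\mathcal O(\epsilon^{-2})$ exact and $\tilde{\mathcal O}(\epsilon^{-6})$ sample gradients, in a model where the variance grows with the multipliers. Fatkhullin et al. [9] obtain $\tilde{\mathcal O}(\epsilon^{-1})$ for hidden convex programs using the gradient of the constraint function. With many constraints, that information is not available from one gradient of $\mathcal L$. Methods that exploit the structure of an MDP also lie outside our oracle model.

**Nonconvex-concave SP problems.** Stationary points can be computed by proximal methods [10, 11]. Lower bounds for stationarity are known in the strongly concave case [12, 13], including with noise [14, 15], and in the concave case [16, 17]. Pan and Li [18] treat a PL condition in $y$. These results do not require $\mathcal L(\cdot,y)$ to be gradient dominated for every $y$, so they give no lower bound for our class. Meeting this requirement is the main difficulty in our constructions.

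**Table 1.** Oracle complexities. C means convex or concave, and GD means gradient dominated with exponent one.

| References | Problem | Criterion | det. | stoch. |
|---|---|---|---|---|
| [19] | C-C | global | $\mathcal O(\epsilon^{-1})$ | $\mathcal O(\epsilon^{-2})$ |
| [6] | GD minimization | global | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-3})$ |
| [1] | PL-C | stationarity | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-4})$ |
| [8] | GD Lagrangian | global | $\mathcal O(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| This paper | GD-C | global | $\tilde\Theta(\epsilon^{-3/2})$ | $\tilde\Theta(\epsilon^{-4})$ |

### 1.2 Contributions

The main contributions are two lower bounds, valid for all randomized algorithms in sufficiently high dimension.

(i) With exact gradients, $\tilde\Omega(\epsilon^{-3/2})$ calls are necessary. This holds on Euclidean balls, even if the Frank–Wolfe gap of every $\mathcal L(\cdot,y)$ bounds its suboptimality, as it does for convex functions.

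(ii) With sample gradients, $\tilde\Omega(\epsilon^{-4})$ calls are necessary, even if $\mathcal L$ is linear in $y$. The proof uses a hierarchy of losses on dyadic intervals.

(iii) A proximal primal-dual method attains both rates in duality gap. It is also nearly optimal for every exponent in $[1,2]$, including the PL exponent, when the inequality is allowed an additive error of order $\epsilon$.

## 2 Preliminaries

**Notations.** All norms are Euclidean and $t_+=\max\{t,0\}$. We write $\Pi_{\mathcal X}$ for the projection and $N_{\mathcal X}$ for the normal cone. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors. Define
$$P(x)\triangleq\max_{y\in\mathcal Y}\mathcal L(x,y),\qquad Q(y)\triangleq\inf_{x\in\mathcal X}\mathcal L(x,y),\qquad \mathrm{Gap}(x,y)\triangleq P(x)-Q(y),$$
and $s(x,y)\triangleq\mathrm{dist}\big(0,\nabla_x\mathcal L(x,y)+N_{\mathcal X}(x)\big)$. By weak duality, $P(x)-\inf P\le\mathrm{Gap}(x,y)$.

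**Definition 1.** Let $\alpha\in[1,2]$, $\tau>0$ and $\beta\ge0$. We call $\mathcal L$ *$(\alpha,\tau,\beta)$-dominated* if
$$\mathcal L(x,y)-Q(y)\le\tau\, s(x,y)^\alpha+\beta\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.$$
We call it *$R$-gradient dominated* if it is $(1,R,0)$-dominated.

The PL condition of [1] is the case $\alpha=2$, $\beta=0$. The three-parameter form follows [8]. Since $\langle v,x-x'\rangle\ge0$ for $v\in N_{\mathcal X}(x)$ and $x'\in\mathcal X$, the inequality
$$\mathcal L(x,y)-Q(y)\le C_0\max_{x'\in\mathcal X}\langle\nabla_x\mathcal L(x,y),x-x'\rangle\tag{2}$$
implies $R$-gradient domination with $R=C_0\,\mathrm{diam}\,\mathcal X$. Convex functions satisfy (2) with $C_0=1$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal Y$ are nonempty, closed and convex, and $\mathrm{diam}\,\mathcal Y\le D$. The gradient $\nabla\mathcal L$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$, and each $\mathcal L(x,\cdot)$ is concave.

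**Assumption 2.** A call at $(x,y)\in\mathcal X\times\mathcal Y$ draws an independent seed $\xi$ and returns $G(x,y;\xi)$, where $\mathbb E\,G=\nabla\mathcal L(x,y)$ and $\mathbb E\|G-\nabla\mathcal L(x,y)\|^2\le\nu^2$.

An *algorithm* knows the sets and the constants. It chooses its queries and its output $\hat x\in\mathcal X$ as arbitrary measurable functions of past answers and its own randomness.

## 3 Proximal Primal-Dual Method

Algorithm 1 takes proximal steps in $x$ and solves each regularized subproblem by accelerated ascent in $y$. The symbol $\hat\nabla$ denotes a gradient in which $\nabla\mathcal L$ is replaced by the average of $b$ fresh oracle answers.

**Algorithm 1.** Given $(z_0,\bar y_0)\in\mathcal X\times\mathcal Y$, for $k=0,\dots,K_1-1$:

1. Set $F(x,y)=\mathcal L(x,y)+L\|x-z_k\|^2-\frac\gamma2\|y-\bar y_0\|^2$, $x_0=z_k$ and $y_0=v_0=\bar y_k$.
2. For $t=0,\dots,K_2-1$:
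   - set $u_t=(y_t+av_t)/(1+a)$ and $\tilde v_t=(1-a)v_t+au_t$;
   - obtain $\hat x_t$ from $z_k$ by $K_3$ steps of $x\leftarrow\Pi_{\mathcal X}\big(x-\frac1{6L}\hat\nabla_xF(x,u_t)\big)$;
   - set $v_{t+1}=\Pi_{\mathcal Y}\big(\tilde v_t+\frac a\gamma\hat\nabla_yF(\hat x_t,u_t)\big)$;
   - set $(x_{t+1},y_{t+1})=(1-a)(x_t,y_t)+a(\hat x_t,v_{t+1})$.
3. Set $z_{k+1}=x_{K_2}$ and $\bar y_{k+1}=(1-\theta)\bar y_k+\theta y_{K_2}$.

**Remark 1.** The ingredients are known. Proximal regularization of this kind appears in [10, 11], and Step 2 is accelerated ascent with an inexact oracle in the sense of [20]. Passing domination from $\mathcal L(\cdot,y)$ to the primal function goes back to [7, 8]. The purpose of the method here is to show that our lower bounds are attained.

## 4 Convergence Analysis

All proofs are in the appendix.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal L$ is $(\alpha,\tau,\beta)$-dominated. Let $\epsilon>0$ satisfy $\beta\le\epsilon\le LD^2$, and let $\Delta\ge\mathrm{Gap}(z_0,\bar y_0)$. Set*
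$$\kappa=1+L\tau^{2/\alpha}\epsilon^{1-2/\alpha},\quad\theta=\frac1{8\kappa},\quad\gamma=\frac\epsilon{D^2},\quad a=\sqrt{\frac\gamma{8L}},\quad \Delta_1=\Delta+5LD^2,\quad\Lambda_0=\log\frac{150\Delta_1}{a\theta\epsilon},$$
$$K_1=\lceil\Lambda_0/\theta\rceil,\qquad K_2=\lceil\Lambda_0/a\rceil,\qquad K_3=\lceil6\Lambda_0\rceil,\qquad b=1+\Big\lfloor\frac{10\nu^2}{La\theta\epsilon}\Big\rfloor.$$
*Then $\mathbb E\,\mathrm{Gap}(z_{K_1},\bar y_{K_1})\le4\epsilon$, and the number of oracle calls is*
$$\mathcal O\Big(\Lambda_0^3\Big(\kappa\sqrt{LD^2/\epsilon}+\kappa^2\nu^2D^2/\epsilon^2\Big)\Big).$$

## 5 Lower Complexity Bounds

Below, $c$ and $C$ are positive absolute constants, and
$$\kappa_x\triangleq\frac{LR^2}\epsilon,\qquad\kappa_y\triangleq\frac{LD^2}\epsilon,\qquad\kappa_\nu\triangleq\frac{\nu^2}{L\epsilon},\qquad\Xi\triangleq\log(3+\kappa_x+\kappa_y+\kappa_\nu).$$
A family of problems on common sets $\mathcal X,\mathcal Y$ *requires $q$ calls* if every algorithm making at most $q$ calls has, on some member,
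$$\mathbb P\big(P(\hat x)-\min P>\epsilon\big)\ge4/5.$$
The dimension of the family may depend on the parameters.

**Theorem 2.** *If $\min\{\kappa_x,\kappa_y\}\ge C$, there is a family of $R$-gradient dominated problems satisfying Assumption 1 that requires*
$$\frac{c\,\kappa_x\sqrt{\kappa_y}}{\log(\kappa_x\kappa_y)}$$
*calls to an oracle returning exact values and gradients. Both sets are Euclidean balls, and (2) holds with $C_0=1$.*

**Theorem 3.** *If $\min\{\kappa_x,\kappa_y\}\ge C\Xi^5$ and $\kappa_x\kappa_y\kappa_\nu\ge C\Xi^8$, there is a family of $R$-gradient dominated problems satisfying Assumptions 1 and 2 that requires*
$$\frac{c\,\kappa_x^2\kappa_y\kappa_\nu}{\Xi^{14}}$$
*calls. Its members have the form $\mathcal L(x,y)=\ell_0(x)+\sum_iy_i\ell_i(x)$ with nonnegative $\ell_i$. The set $\mathcal X$ is a ball, and $\mathcal Y$ is the intersection of a ball with a box in the nonnegative orthant.*

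In both families $y=0$ maximizes $Q$ and $\mathrm{Gap}(0,0)=\mathcal O(\epsilon)$. The whole cost comes from finding a primal solution.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\min\{\kappa_x,\kappa_y\}\ge C\Xi^5$.*

*(a) Up to logarithmic factors in the parameters and the initial gap, the dimension-free complexity of reaching expected duality gap $\epsilon$ on $R$-gradient dominated problems is*
$$\frac{L^{3/2}R^2D}{\epsilon^{3/2}}+\frac{\nu^2L^2R^4D^2}{\epsilon^4}.$$
*The same holds for the primal error $P(\hat x)-\inf P$.*

*(b) Let $\alpha\in[1,2]$ and put $R=\tau^{1/\alpha}\epsilon^{1-1/\alpha}$. The bound of Theorem 1 is optimal up to logarithmic factors on $(\alpha,\tau,\epsilon)$-dominated problems.*

**Remark 2.** Both constructions ask the minimizer to place a mass of order $T$ on a hidden chain of length $TN$. The maximizer can charge for this mass everywhere except at the last coordinate. For any fixed $y$, the minimizer can escape the charges by moving mass forward, and this gives gradient domination.

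That escape is an obstacle to a stochastic lower bound. It lets an algorithm create a large loss, which is easy to detect through noise. We therefore add a logarithmic loss for each dyadic interval. These losses prevent the mass from being spread thinly, yet stay small enough to hide. An interval of length $2^l$ is revealed with probability $2^{-l}$, so each level advances the algorithm by at most one coordinate per call on average.

## 6 Concluding Remarks

We determined, up to logarithmic factors, the dimension-free complexity of smooth SP problems that are gradient dominated with exponent one in $x$ and concave in $y$. Replacing convexity by gradient domination raises the exponent of $1/\epsilon$ from $1$ to $3/2$ with exact gradients, and from $2$ to $4$ with noise.

Three questions are not settled here: (i) sharp bounds for $\alpha>1$ with $\beta=0$, which includes the exact PL class of [1]; (ii) whether Theorem 2 holds for objectives linear in $y$, since its instances are only concave in $y$; (iii) whether the subclass in Example 2 is easier than the full class.

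## APPENDIX

### A. Upper bound

Fix an outer iteration $k$. Let $\psi(y)=\min_{x\in\mathcal X}F(x,y)$, with minimizer $x_F(y)$. The function $F(\cdot,y)$ is $L$-strongly convex and $3L$-smooth. Hence $x_F$ is 1-Lipschitz, and $\nabla\psi(y)=\nabla_yF(x_F(y),y)$ is $3L$-Lipschitz because $\gamma\le L$.

**Lemma 1.** *If $\mathbb E\,\mathrm{Gap}(z_k,\bar y_k)+LD^2\le\Delta_1$, then $\delta_k\triangleq\max_yF(x_{K_2},y)-\psi(y_{K_2})$ satisfies $\mathbb E\delta_k\le\theta\epsilon$.*

*Proof.* Let $\zeta_t=F(\hat x_t,u_t)-\psi(u_t)$ and $x^*=x_F(u_t)$. Consider a primal step from $x$ to $x^+$ with gradient error $e$. Smoothness, strong convexity and the projection inequality give
$$F(x^+,u_t)-\psi(u_t)+3L\|x^+-x^*\|^2\le\tfrac{5L}2\|x-x^*\|^2+\tfrac1{6L}\|e\|^2-\langle e,x-x^*\rangle.$$
Also $\frac L2\|z_k-x_F(\bar y_k)\|^2\le F(z_k,\bar y_k)-\psi(\bar y_k)\le\mathrm{Gap}(z_k,\bar y_k)$. Since $x_F$ is 1-Lipschitz, this gives $L\,\mathbb E\|z_k-x^*\|^2\le4\Delta_1$. Iterating the one-step inequality,
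$$\mathbb E\zeta_t\le12\Delta_1(5/6)^{K_3}+\nu^2/(Lb).\tag{3}$$

Let $l_t(y)=F(\hat x_t,u_t)+\langle\nabla_yF(\hat x_t,u_t),y-u_t\rangle$. Strong concavity of $F(\hat x_t,\cdot)$, smoothness of $\psi$, and $\frac L2\|\hat x_t-x^*\|^2\le\zeta_t$ yield
$$l_t(y)-2\zeta_t-2L\|y-u_t\|^2\le\psi(y)\le F(\hat x_t,y)\le l_t(y)-\tfrac\gamma2\|y-u_t\|^2.\tag{4}$$
We have $y_{t+1}-u_t=a(v_{t+1}-\tilde v_t)$ and $2La^2=\gamma/4$. Thus (4) implies
$$\psi(y_{t+1})\ge(1-a)\psi(y_t)+a\,l_t(v_{t+1})-2\zeta_t-\tfrac\gamma4\|v_{t+1}-\tilde v_t\|^2.$$
Let $e_t$ be the error of the dual gradient. For every $y\in\mathcal Y$, the projection inequality gives
$$a\langle\nabla l_t+e_t,y-v_{t+1}\rangle\le\tfrac\gamma2\big(\|y-\tilde v_t\|^2-\|y-v_{t+1}\|^2-\|v_{t+1}-\tilde v_t\|^2\big).$$
Define $E_t(y)=F(x_t,y)-\psi(y_t)+\frac\gamma2\|v_t-y\|^2$. Combine the last two displays with the last inequality in (4), convexity of $F(\cdot,y)$, and $\|y-\tilde v_t\|^2\le(1-a)\|y-v_t\|^2+a\|y-u_t\|^2$. Young's inequality then gives
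$$E_{t+1}(y)\le(1-a)E_t(y)+2\zeta_t+\tfrac{a^2}\gamma\|e_t\|^2+a\langle e_t,\tilde v_t-y\rangle.$$

Let $y^\circ$ maximize $\psi$, and put $c_t=(1-a)^{K_2-1-t}$ and $\bar e=a\sum_tc_te_t$. Unrolling gives $E_{K_2}(y)\le Z+\langle\bar e,y^\circ-y\rangle$, where
$$Z=(1-a)^{K_2}\max E_0+\sum_tc_t\Big(2\zeta_t+\tfrac{a^2}\gamma\|e_t\|^2+a\langle e_t,\tilde v_t-y^\circ\rangle\Big).$$
Add the bounds at $y$ and at $y^\circ$, and use $F(x_{K_2},y^\circ)\ge\psi(y_{K_2})$:
$$F(x_{K_2},y)-\psi(y_{K_2})+\tfrac\gamma4\|y-y^\circ\|^2\le2Z+\langle\bar e,y^\circ-y\rangle.$$
Hence $\delta_k\le2Z+\|\bar e\|^2/\gamma$.

The $e_t$ are martingale differences, so the inner products in $Z$ have mean zero and $\mathbb E\|\bar e\|^2\le a\nu^2/b$. Moreover, $\max E_0\le\mathrm{Gap}(z_k,\bar y_k)+\gamma D^2$. Using (3) and $a/\gamma=1/(8La)$,
$$\mathbb E\delta_k\le2\Delta_1(1-a)^{K_2}+\frac{48\Delta_1}a(5/6)^{K_3}+\frac{5\nu^2}{Lab}\le\theta\epsilon.\qquad\square$$

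**Proof of Theorem 1.** For $t\ge0$ we have $t\le1+t^{2/\alpha}$. Taking $t=\tau s^\alpha/\epsilon$ in Definition 1 gives
$$\mathcal L(x,y)-Q(y)\le2\epsilon+(\kappa-1)s(x,y)^2/L.$$
Let $P_\gamma(x)=\max_y\{\mathcal L(x,y)-\frac\gamma2\|y-\bar y_0\|^2\}$, so that $P-\epsilon/2\le P_\gamma\le P$.

In iteration $k$, write $y'=y_{K_2}$, $x'=x_F(y')$ and $\Gamma=L\|x'-z_k\|^2$. Optimality of $x'$ gives $s(x',y')^2\le4L\Gamma$. Therefore
$$\psi(y')\le\mathcal L(x',y')+\Gamma\le Q(y')+2\epsilon+(4\kappa-3)\Gamma.$$
Strong convexity gives $P_\gamma(z_k)\ge F(z_k,y')\ge\psi(y')+\Gamma/2$. Eliminating $\Gamma$,
$$\psi(y')\le(1-\theta)P_\gamma(z_k)+\theta\big(Q(y')+2\epsilon\big).$$
Now $P_\gamma(z_{k+1})\le\psi(y')+\delta_k$, and $Q$ is concave. So $G_k=P_\gamma(z_k)-Q(\bar y_k)$ satisfies
$$G_{k+1}\le(1-\theta)G_k+2\theta\epsilon+\delta_k.$$
By induction, $\mathbb EG_k\le(1-\theta)^k\Delta+3\epsilon$; at each step this bound supplies the hypothesis of Lemma 1. At $k=K_1$ it gives an expected gap of at most $4\epsilon$. The number of calls is $K_1K_2(K_3+1)b$, which has the stated order. $\square$

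### B. Tools for the lower bounds

We reuse letters from Appendix A with new meanings.

**Scaling.** Suppose a family has constants $L_0,R_0,D_0,\nu_0$ and requires $q$ calls at accuracy $T$. Replace $\mathcal L$ by $\frac\epsilon T\mathcal L(x/\lambda,y/\lambda)$ with $\lambda^2=\epsilon L_0/(TL)$, and scale the sets and the oracle accordingly. The new family requires $q$ calls at accuracy $\epsilon$. It satisfies the assumptions with constants $L,R,D,\nu$ provided
$$L_0R_0^2/T\le\kappa_x,\qquad L_0D_0^2/T\le\kappa_y,\qquad\nu_0^2/(L_0T)\le\kappa_\nu.\tag{5}$$

**Hiding a chain.** The next lemma is a version of the random embedding arguments in [21, 22, 23].

Let $U$ and $V$ be independent random matrices with $m$ rows and at most $2n$ orthonormal columns each. The matrix $U$ is Haar distributed, with columns $U_0,\dots,U_n$. The matrix $V$ is either Haar distributed or consists of distinct, uniformly random standard basis vectors. Every column has a *rank* in $\{0,\dots,n\}$, and $U_i$ has rank $i$.

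For a fixed $\delta'>0$, call a query $(x,y)$ *$j$-small* if every entry of $U^\top x$ and $V^\top y$ of rank greater than $j$ is at most $\delta'$ in absolute value.

**Lemma 2.** *Suppose $\mathcal X$ and $\mathcal Y$ do not depend on $(U,V)$ and lie in a centered ball of radius $\bar r$ independent of $m$. Let $\iota(\xi)\ge1$ be an integer function of the seed. Suppose that for every $j\ge0$ the answer to a $j$-small query equals a function $G_j$ of the query, the seed, and the columns of rank at most $j+\iota(\xi)$.*

*Then, for large $m$, every algorithm making $q\le n/(10\,\mathbb E\iota)$ calls has $|\langle U_n,\hat x\rangle|\le\delta'$ with probability at least $4/5$. In particular, this holds for some fixed $(U,V)$.*

*Proof.* Put $j_t=\sum_{i\le t}\iota(\xi_i)$. By Markov's inequality, $j_q<n$ with probability at least $9/10$. Condition on the seeds and on the randomness of the algorithm, and regard the output as query $q+1$.

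Consider the modified run that answers query $t$ by $G_{j_{t-1}}$. In this run, query $t$ depends only on the columns of rank at most $j_{t-1}$. Given these, every other column $v$ satisfies $\mathbb Evv^\top\preceq I/(m-2n)$. By Markov's inequality and a union bound, query $t$ is $j_{t-1}$-small for all $t$, except with probability at most
$$\frac{4n(q+1)\bar r^2}{\delta'^2(m-2n)}.$$
This is at most $1/10$ for large $m$. Outside this event, the modified run and the true run agree by induction. $\square$

**The common primal term.** Let $\omega(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Then
$$t-\tfrac12\le\omega(t)\le t\omega'(t)\le2\omega(t),\qquad\omega'(t)^2\le2\omega(t).$$
Fix integers $1\le h\le n$ and $B\ge1$, a number $0<\delta\le1/(16n)$, and a set $J$ with $\{0,n\}\subset J\subset\{0,\dots,n\}$. Put
$$\chi(t)=\omega(t-\delta),\qquad\phi(t)=t-\tfrac18\omega(8t-1).$$
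The function $\phi$ is concave and equals $t$ for $t\le\frac18$. It satisfies $\phi\le\frac14$, $0\le\phi'\le1$ and $|\phi''|\le8$.

For $z=(z_0,\dots,z_n)$ define
$$M(z)=\sum_{i\in J}\chi(z_i),\qquad f_0(z)=\frac{(B-M(z))_+^2}{2B}+\omega(1-z_0).$$
Hessian bounds below hold almost everywhere, which suffices because the gradients are locally Lipschitz. Since $\|\nabla M\|^2\le2M$, we have $-I\preceq\nabla^2f_0\preceq3I$. Also $f_0\ge B/2-M$. With $e_i$ the standard basis vectors, $f_0$ vanishes at $z^*=e_0+(B+1)e_n$.

Given $z$, define its *front* $k$ and a number $\eta_k$ as follows. If some $i\in J$ has $z_i\ge1/(8h)$, let $k$ be the largest such index and set $\eta_k=1/\chi'(z_k)$. Otherwise set $k=0$ and $\eta_0=2$. In both cases
$$\eta_k\le16h,\qquad\chi'(z_k)\eta_k\le1,\qquad\chi'(z_i)\le\tfrac1{8h}\ \text{ and }\ \phi'(z_i)=1\ \text{ for }i\in J,\ i>k.\tag{6}$$

**Lemma 3.** *Let $\eta\ge0$ be any vector with this $k$th entry, and let $z'=e_0+3B\eta$. Then $f_0(z)\le\langle\nabla f_0(z),z-z'\rangle$.*

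*Proof.* With $p=(1-M/B)_+\le1$, we have $\nabla f_0=-p\nabla M-\omega'(1-z_0)e_0\le0$ entrywise. The $k$th entry alone gives $-\langle\nabla f_0,\eta\rangle\ge p$. In the second case of the definition, this uses $\omega'(1-z_0)\ge7/8$.

Moreover, $\langle\nabla M,z-e_0\rangle\le2M+(n+1)\delta\le2M+1$. Hence
$$\langle\nabla f_0,z-z'\rangle\ge\omega(1-z_0)+p(3B-2M-1).$$
If $p>0$, then $M<B$ and $3B-2M-1\ge B-M$. In all cases the right side is at least $f_0(z)$. $\square$

### C. Proof of Theorem 2

As in [12, 13], we delay each nonconvex link by a long path. We smooth the resulting function with a saddle envelope; see [24].

**Construction.** For positive integers $T,N$, take
$$n=TN,\quad J=\{0,N,\dots,TN\},\quad h=1,\quad B=6T,\quad\delta=\frac1{16n\sqrt N}.$$
For $i\notin J$ let $\rho_i(t)=\sigma_i(t)=t$. For $i\in J$ let $\rho_i=(\chi-1)/\sqrt N$ and $\sigma_i=\phi/\sqrt N$. For $1\le i\le n$ put
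$$A_i(z)=\rho_{i-1}(z_{i-1})-\sigma_i(z_i),\qquad g_i=(A_i)_+.$$
Each $g_i$ is convex, vanishes at $0$, $e_0$ and $z^*$, and satisfies $g_i(z)\le|z_{i-1}|+|z_i|$. Let $f(z,w)=f_0(z)+\sum_iw_ig_i(z)$.

Take $V$ Haar distributed with columns $V_1,\dots,V_n$, where $V_i$ has rank $i$. Write $\tilde x=U^\top x$ and $\tilde y=V^\top y$, and define
$$\mathcal L(x,y)=\min_{z}\max_{w\in[0,\sqrt N]^n}\Big\{f(z,w)-8\delta\sum_iw_i+\tfrac32\|z-\tilde x\|^2-\tfrac32\|Vw-y\|^2\Big\}.\tag{7}$$
Let $\mathcal X$ and $\mathcal Y$ be the centered balls of radii $55B$ and $N\sqrt T$.

**Smoothness and concavity.** The expression in braces is 2-strongly convex in $z$ and 3-strongly concave in $w$. It has a unique saddle point $(z,w)$. Monotonicity of the optimality conditions at two queries gives
$$2\|\Delta z\|^2+3\|\Delta w\|^2\le3\langle\Delta\tilde x,\Delta z\rangle+3\langle\Delta\tilde y,\Delta w\rangle.$$
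So the saddle point is $\frac32$-Lipschitz in $(x,y)$. By the envelope theorem,
$$\nabla_x\mathcal L=3U(\tilde x-z),\qquad\nabla_y\mathcal L=3(Vw-y),\tag{8}$$
and we may take $L_0=8$. The expression in braces is jointly concave in $(w,y)$. Maximizing over $w$ and then minimizing over $z$ preserves concavity in $y$.

**Gradient domination.** Let $(z,w)$ be the saddle point at $(x,y)$. Using this $w$ in (7) at any other primal point, together with $f\ge0$, gives $Q(y)\ge-8\delta\sum_iw_i-\frac32\|Vw-y\|^2$. Thus
$$\mathcal L(x,y)-Q(y)\le f(z,w)+\tfrac32\|z-\tilde x\|^2.\tag{9}$$
Optimality in $z$ says that
$$\pi\triangleq3(\tilde x-z)=\nabla f_0(z)+\sum_iw_it_i\nabla A_i(z),\tag{10}$$
where $t_i\in[0,1]$ and $t_i\nabla A_i(z)\in\partial g_i(z)$.

Let $k$ be the front of $z$. Set $\eta_i=0$ for $i<k$, and $\eta_i=\rho_{i-1}'(z_{i-1})\eta_{i-1}/\sigma_i'(z_i)$ for $i>k$. Then $\eta\ge0$ and $\langle\nabla A_i,\eta\rangle\le0$ for every $i$.

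By (6), the entries strictly between $k$ and $k+N$ are at most $N^{-1/2}$, and $\eta_{k+N}\le1$. These bounds shrink by a factor of 8 in each later segment of length $N$. Hence $\|\eta\|^2\le256+2\sum_{i\ge0}64^{-i}<17^2$, and $z'=e_0+3B\eta$ satisfies $Uz'\in\mathcal X$.

Convexity and $g_i(e_0)=0$ give
$$g_i(z)\le\langle t_i\nabla A_i,z-e_0\rangle\le\langle t_i\nabla A_i,z-z'\rangle.$$
With Lemma 3, this yields $f(z,w)\le\langle\pi,z-z'\rangle$. Since $\frac32\|z-\tilde x\|^2\le\langle\pi,\tilde x-z\rangle$, (9) gives
$$\mathcal L(x,y)-Q(y)\le\langle\pi,\tilde x-z'\rangle=\langle\nabla_x\mathcal L,x-Uz'\rangle.$$
So (2) holds with $C_0=1$, and $R_0=110B$.

**The gap.** Choosing $z=z^*$ in (7) shows $P(Uz^*)\le0$. Choosing $w=0$ shows $Q(0)\ge0$. Thus $\min P=Q(0)=0$. Also $P(0)\le f_0(0)=\mathcal O(T)$.

Suppose $\tilde x_n\le\delta$. Take $w=\sqrt N\mathbf 1$ and $y=Vw\in\mathcal Y$. For any $z$, telescoping within each segment gives
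$$\sqrt N\sum_ig_i(z)\ge\sqrt N\sum_iA_i(z)\ge M(z)-\chi(z_n)-\tfrac54T.$$
Furthermore, $f_0\ge B/2-M$, $\chi(z_n)\le\frac12(z_n-\tilde x_n)^2$ and $8\delta\sum_iw_i=\frac12$. It follows that
$$P(x)\ge3T-\tfrac54T-\tfrac12>T.$$

**Information in one call.** Let the query be $j$-small with $\delta'=\delta$, and let $(z,w)$ be its saddle point. Put $W_i=\max_{i'\ge i}w_{i'}$, with $w_i=0$ for $i>n$.

For $i>j$, the terms containing $w_i$ and $w_{i+1}$ in coordinate $i$ of (10) have opposite signs. Hence $3|z_i-\tilde x_i|\le\chi'(z_i)+W_i$. Since $\chi'(z_i)\le(z_i-\delta)_+\le|z_i-\tilde x_i|$, we obtain
$$|z_i-\tilde x_i|\le W_i/2.$$
For $i\ge j+2$, this gives $g_i(z)\le2\delta+W_{i-1}$. By optimality, $w_i$ is the projection of $\tilde y_i+(g_i(z)-8\delta)/3$ onto $[0,\sqrt N]$. Consequently
$$W_i\le(W_{i-1}/3-\delta)_+\qquad(i\ge j+2).$$
Let $\iota=1+\lceil\log_3(\sqrt N/\delta)\rceil$. As $W_{j+1}\le\sqrt N$, all $i\ge j+\iota$ satisfy $w_i=0$, $z_i=\tilde x_i$ and $\chi(z_i)=0$.

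Delete from (7) all variables of index greater than $j+\iota$, together with their terms. The remaining coordinates of $(z,w)$ satisfy the optimality conditions of this smaller problem, whose saddle point is unique. They therefore depend only on the query and the columns of rank at most $j+\iota$. By (7) and (8), so do the value and the gradient.

By Lemma 2, the family requires $TN/(10\iota)$ calls at accuracy $T$, where $\iota=\mathcal O(\log(2TN))$. The first two quantities in (5) are $\mathcal O(T)$ and $32N^2$. Taking $T=\lfloor c\kappa_x\rfloor$ and $N=\lfloor c\sqrt{\kappa_y}\rfloor$ completes the proof. $\square$

### D. Proof of Theorem 3

Hiding gradient coordinates by Bernoulli noise is due to [23]. Here it is applied at all dyadic scales at once.

**Construction.** For positive integers $T,h$ and a number $S\ge1$, take
$$N=2^{h-1},\quad n=TN,\quad J=\{0,\dots,n\},\quad B=400T,\quad\delta=\frac1{16n}.$$
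For $0\le l<h$, a *block of level $l$* is a set $I=\{i2^l,\dots,(i+1)2^l-1\}$ contained in $\{0,\dots,n-1\}$. Its *successor* is $I^+=(i+1)2^l$. There are at most $2n$ blocks. Define
$$M_I=\sum_{i\in I}\chi(z_i),\qquad\Psi_I=\begin{cases}M_I,&l=0,\\ \log(1+M_I),&l\ge1,\end{cases}$$
$$A_I=\Psi_I-\phi(z_{I^+})-2,\qquad g_I=\omega(A_I).$$
Let $V$ have one random standard basis column $V_I$, of rank $I^+$, for each block. With $z=U^\top x$ and $w=V^\top y$, put
$$\mathcal L(x,y)=f_0(z)+\frac1S\sum_Iw_Ig_I(z).$$
Let $\mathcal X$ be the centered ball of radius $r=55Bh$, and let
$$\mathcal Y=\{y\in[0,S]^m:\|y\|\le S\sqrt B\}.$$
Put $\Lambda=\log(1+r^2)$. On $\mathcal X$ we have $\Psi_I\le\Lambda$ for every block of positive level.

All terms are nonnegative and vanish at $z^*$, so $Q\equiv0$ and $\min P=0$. Also $P(0)=f_0(0)=\mathcal O(T)$.

**Smoothness.** From $\|\nabla M_I\|^2\le2M_I$ we get $\|\nabla\Psi_I\|\le1$ and $\|\nabla^2\Psi_I\|\le1$. Hence $\|\nabla g_I\|^2\le2$ and $\|\nabla^2g_I\|\le10$. Each coordinate of $z$ occurs in at most $2h$ of the $g_I$. The $xx$ block of the Hessian therefore has norm at most $3+20h$, and the $xy$ block has norm at most $2\sqrt h$. We may take $L_0=25h$.

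**Gradient domination.** Let $k$ be the front of $z$. Set $\eta_i=0$ for $i<k$, and recursively set
$$\eta_i=\sum_{I:\,I^+=i}\langle\nabla\Psi_I(z),\eta\rangle\qquad(i>k).$$
The right side involves only earlier entries and is nonnegative.

We have $\langle\nabla A_I,\eta\rangle\le0$ for every block. If $I^+>k$, this follows from the recursion and $\phi'(z_{I^+})=1$. If $I^+\le k$, it holds because $\eta$ vanishes on $I$.

Let $\Sigma=\sum_{i>k}\eta_i$. Each index lies in at most $h$ blocks, and $0\le\partial_i\Psi_I\le\chi'(z_i)$. By (6),
$$\Sigma\le h\sum_i\chi'(z_i)\eta_i\le h+\Sigma/8.$$
Thus $\|\eta\|\le18h$, and $z'=e_0+3B\eta$ satisfies $Uz'\in\mathcal X$.

Next let $A_I'=\langle\nabla A_I,z-e_0\rangle$. We claim that
$$A_I\le5\Lambda A_I'\qquad\text{whenever }A_I>0.\tag{11}$$
Write $\phi$ for $\phi(z_{I^+})$. Concavity gives $z_{I^+}\phi'(z_{I^+})\le\phi$, and convexity gives $\langle\nabla M_I,z-e_0\rangle\ge M_I-\frac12$. At level zero these imply $A_I'\ge A_I$. At positive levels they imply
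$$A_I'\ge\frac{M_I-1/2}{1+M_I}-\phi.$$
If $M_I\le2$, then $A_I'\ge-\frac12-\phi\ge A_I$. If $M_I>2$, then $A_I'\ge\frac12-\phi\ge\frac14$, and so $A_I\le\Lambda+A_I'\le5\Lambda A_I'$. This proves (11).

It follows that
$$g_I\le\omega'(A_I)A_I\le5\Lambda\langle\nabla g_I,z-e_0\rangle\le5\Lambda\langle\nabla g_I,z-z'\rangle.$$
Together with Lemma 3 and $w\ge0$, this proves (2) with $C_0=5\Lambda$. Hence $R_0=10\Lambda r$.

**The gap.** Suppose $z_n\le\delta$. We show that $P(x)>T$. If $M(z)\le B/2$, then $f_0\ge B/8>T$. So assume $M(z)>B/2$.

Call a block *heavy* if $M_I>20$. A heavy block has $A_I>\frac34$, and so $g_I\ge\frac14$. A heavy singleton has $g_I\ge M_I-\frac{11}4\ge M_I/2$.

The maximizer can set $w_I=S$ on any collection of at most $B$ blocks. If there are at least $B$ heavy blocks, then $P(x)\ge B/4>T$. Otherwise $P(x)\ge\Gamma\triangleq\sum_{I\text{ heavy}}g_I$, and there are at most $4\Gamma$ heavy blocks.

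The heavy singletons and the maximal non-heavy blocks partition $\{0,\dots,n-1\}$. Each maximal non-heavy block is either one of the $T$ top-level blocks or one of the two halves of a heavy block. Since $\chi(z_n)=0$,
$$200T<M(z)\le2\Gamma+20(T+8\Gamma).$$
This gives $\Gamma>T$.

**The oracle.** The seed consists of independent variables $\xi_l\sim\mathrm{Bernoulli}(2^{-l})$ for $0\le l<h$, and $\upsilon$ uniform on $[0,1]$.

Call a block *masked* if it contains the largest index $i$ with $z_i>\delta$ and satisfies $g_I\le\Lambda$. At most one block per level is masked, and none is if no such index exists. For a block of level $l$, set
$$\hat g_I=\begin{cases}2^l\xi_lg_I,&I\text{ masked},\\ g_I,&\text{otherwise},\end{cases}\qquad\hat w_I=\begin{cases}w_I,&w_I>\delta,\\ \delta\,\mathbf 1\{w_I>\delta\upsilon\},&\text{otherwise}.\end{cases}$$
The oracle returns
$$G=\Big(U\Big[\nabla f_0(z)+\frac1S\sum_I\hat w_I\nabla g_I(z)\Big],\ \frac1SV\hat g\Big).$$
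It is unbiased. The error in the first component has norm at most $2\sqrt2\,n\delta/S\le1/S$. The second component has variance at most $\sum_l2^l\Lambda^2/S^2$. We may therefore take $\nu_0^2=3N\Lambda^2/S^2$.

**Information in one call.** Take $\delta'=\delta/n$. Let $\iota=n$ if $\upsilon<1/n$, and $\iota=\max\{2^l:\xi_l=1\}$ otherwise. Since $\xi_0=1$, this is well defined, and $\mathbb E\iota\le1+h\le2h$.

Consider a $j$-small query. If $\upsilon<1/n$, the hypothesis of Lemma 2 is trivial, so assume $\upsilon\ge1/n$. We have $\chi(z_i)=\chi'(z_i)=0$ for $i>j$. Hence the query, the seed and the columns of rank at most $j$ determine $U\nabla f_0$, every $M_I$, and all terms from blocks with $I^+\le j$.

Now let $I$ be a block of level $l$ with $I^+>j$. Then $w_I\le\delta\upsilon$, so $\hat w_I=0$. Its contribution to the second component falls into one of three cases.

- If $M_I=0$, then $A_I\le\delta-2<0$, and it contributes nothing.
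- If $M_I>0$ and $\xi_l=1$, then $I$ contains an index at most $j$. Hence $I^+\le j+2^l\le j+\iota$, and its contribution uses only permitted columns.
- If $M_I>0$ and $\xi_l=0$, then $l\ge1$ and $g_I\le\Lambda$. The block contains an index $i\le j$ with $z_i>\delta$, and it contains every index from $i$ to $j$. It is therefore masked and contributes nothing.

Lemma 2 applies, and the family requires $TN/(20h)$ calls at accuracy $T$.

**Parameters.** The three quantities in (5) are
$$\mathcal O(h^3\Lambda^2T),\qquad\mathcal O(hS^2),\qquad\mathcal O\big(N\Lambda^2/(S^2T)\big).$$
For a small absolute constant $c_1\le1$, choose
$$T=\lfloor c_1\kappa_x/\Xi^5\rfloor,\qquad S^2=c_1\kappa_y/\Xi,$$
and let $N$ be the largest power of two not exceeding $c_1\kappa_\nu S^2T/\Xi^2$. The hypotheses of the theorem ensure $T,S,N\ge1$.

Since $T\le\kappa_x$ and $N\le\kappa_x\kappa_y\kappa_\nu$, both $h$ and $\Lambda$ are $\mathcal O(\Xi)$, with constants independent of $c_1$. So (5) holds when $c_1$ is small enough. Finally,
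$$\frac{TN}{20h}=\Omega\Big(\frac{\kappa_\nu S^2T^2}{\Xi^3}\Big)=\Omega\Big(\frac{\kappa_x^2\kappa_y\kappa_\nu}{\Xi^{14}}\Big).\qquad\square$$

**Proof of Corollary 1.** For (a), the upper bound is Theorem 1 with $\alpha=1$, $\tau=R$ and accuracy $\epsilon/4$. For the lower bound, apply Theorems 2 and 3 at accuracy $2\epsilon$; the expected primal error then exceeds $\epsilon$. If the second hypothesis of Theorem 3 fails, then $\kappa_x^2\kappa_y\kappa_\nu=\mathcal O(\Xi^8\kappa_x)$, and Theorem 2 alone suffices.

For (b), the inequality $t\le1+t^\alpha$ gives $Rs\le\epsilon+\tau s^\alpha$. Thus every $R$-gradient dominated function is $(\alpha,\tau,\epsilon)$-dominated, and $\kappa=1+\kappa_x$ in Theorem 1. Apply the lower bound in (a) at accuracy $4\epsilon$. $\square$
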